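# What Self-Creating Random Walks Learn: A Square Law for the Surviving Chain under Pac-Man Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Create-If-Late (CIL) algorithm protects random walk (RW)-based learning against Pac-Man nodes, which terminate visiting RWs. A node that has gone unvisited for too long relaunches the last model it saw. Since every RW is eventually terminated, an update matters only if it is inherited. We ask whose data the inherited updates use. For all thresholds and creation probabilities, we show that exactly one chain of updates survives, and that all models converge to the minimizer of the objective weighted by the visit frequencies of this chain. For small creation probabilities, we identify these frequencies. They are essentially proportional to the *square* of the local traffic, which solves a nonlinear Poisson equation on the graph. We prove this square law (i) on every fixed network as the creation probability vanishes, and (ii) with an error bound on large networks that carry many interacting RWs. The law differs from the quasi-stationary distribution previously stated to be the limit, and it depends on the algorithm parameters. On two matched cliques with $N$ nodes in total and creation probability $N^{-\alpha}$, the weight of the clique containing the Pac-Man tends to $1/2$ for $0<\alpha<1$ and to $4/13$ for $1<\alpha<2$.

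## I. Introduction

In random walk stochastic gradient descent (RW-SGD), a model travels through a network and is updated by each node that it reaches. A single malicious node can stop this process by discarding the models it receives. Chen, Parag, Bhagat, and El Rouayheb [1] call such a node a *Pac-Man* and counter it with the CIL algorithm. Each benign node caches the last model that visited it. Once it has been unvisited for more than $A$ slots, it launches a copy of this model with probability $q$ per slot.

CIL prevents permanent extinction, but it also subjects the models to selection. RWs are terminated and caches are overwritten, so many updates leave no trace. The objective that the network minimizes is determined by the updates that survive.

In [1, Theorem 3], the weights of this objective are stated to be the quasi-stationary distribution (QSD) of one RW, regardless of $A$ and $q$. The QSD describes the present location of an RW that has survived so far. It does not account for where RWs are created, or for which of them leave descendants. We show that both effects matter. A node with little traffic performs few updates, and each of these updates is also less likely to be inherited.

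### A. Contributions

1. **A unique surviving chain.** For every $A\ge1$ and $q\in(0,1]$, there is exactly one infinite chain of updates. It has deterministic visit frequencies $\mu$, and all models converge almost surely to the minimizer of $\sum_u\mu(u)f_u$ (Theorem 1).
2. **An exact law for rare creation.** We compute $\lim_{q\to0}\mu$ on every network (Theorem 2). For a uniform target distribution and certain termination, it is proportional to $h(u)(h(u)-1)$, where $h(u)$ is the mean time to hit a Pac-Man from $u$. A four-node example then contradicts [1, Theorem 3].
3. **The square law for interacting RWs.** Our main result, Theorem 3, approximates $\mu$ on large networks, including regimes in which the timeout rule blocks almost every creation. On the ring and on two matched cliques, it gives explicit limits and a phase transition in the bias (Corollaries 1 and 2).

The three theorems allow non-uniform target distributions and any number of Pac-Man nodes, each with its own termination probability.

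**Notation:** A function on the nodes is a row vector when it stands to the left of a matrix, and a column vector when it stands to the right. Products of functions, absolute values, and inequalities are entrywise. For a distribution $\sigma$, we write $\sigma(g)=\sum_u\sigma(u)g(u)$.

### B. Related Work

The Pac-Man attack is studied in [2] for a duplication rule and in [1] for CIL. Both papers describe the learned objective through the QSD. The recent work [3] combines the two rules and measures model staleness experimentally, without identifying the limit.

The closest ideas come from population models. Bieniek and Burdzy [4] show that the surviving line of a large Fleming–Viot system on a finite state space behaves like one particle conditioned to survive forever. Etheridge et al. [5] derive the motion of ancestral lineages in high-density limits of locally regulated populations. Birkner, Černý, and Depperschmidt [6] analyze such lineages by regeneration. A known principle in this field is that ancestors are distributed as population density times reproductive value, and that the two factors coincide for symmetric dynamics. This principle suggests a square.

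Those results do not cover CIL. Here a parent reproduces through a cache, possibly after its own termination. The interaction takes place at a single node, and the density may be small. We also need the limit $t\to\infty$ before the network grows. We use the standard tools of regeneration, last-exit time reversal [7], and first-moment bounds over lineages. The main new step is a telescoping bound on the number of RWs created from one cached visit (Lemma 3).

## II. Problem Formulation

### A. Graph, Random Walks, and Threat Model

Consider a connected graph with $N$ nodes. Let $P$ be a transition matrix that is positive on its edges, zero between distinct non-adjacent nodes, and reversible with respect to a target distribution $\pi>0$. The Metropolis–Hastings matrix is an example.

Node $v$ terminates each incoming RW independently with probability $\zeta_v$. The benign nodes form the set $\mathcal B=\{v:\zeta_v=0\}$, and at least one node is not benign. On $\mathcal V=\{v:\zeta_v<1\}$, define
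$$Q(u,v)=P_{uv}(1-\zeta_v),\qquad w(u)=\pi_u(1-\zeta_u),\qquad q_u=q\,\mathbb 1_{\mathcal B}(u).$$
Then $w(u)Q(u,v)=w(v)Q(v,u)$. The mean lifetime of an RW is $h=(I-Q)^{-1}\mathbf 1$, and we put $H=\max_u h(u)$. Markov's inequality and the Markov property give
$$Q^k\mathbf 1\le 2^{-\lfloor k/\lceil 2H\rceil\rfloor}.\tag{1}$$
The QSD $\nu$ is the normalized left Perron vector of $Q$.

### B. The CIL Algorithm

Initially, finitely many RWs and all caches hold a common model. Each slot has three phases.

1. An RW at $u$ *arrives* at $v$ with probability $Q(u,v)$, and is terminated with the remaining probability. RWs move independently.
2. Each node updates every model that has arrived. A benign node with arrivals caches one of the updated models, chosen uniformly.
3. A benign node is *late* if it has no arrival in this slot and had neither an arrival nor a creation in the preceding $A$ slots. A late node tosses a coin with success probability $q$. On success, it creates an RW carrying an identical copy of its cache.

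### C. RW-SGD and Chains

If the $k$-th update in the history of a model occurs at $v$, it maps $\mathbf x$ to $\mathbf x-\gamma_k\nabla f_v(\mathbf x)$.

**Definition 1 (Chain).** The *predecessor* of an update is the previous update in the history of the same model. A *chain* is a sequence of updates, each the predecessor of the next. A step of a chain is *direct* if both updates are made on the same RW. Otherwise it passes through a cache and is a *restart*. The *delay* of a restart is the time from the cached update to the creation.

## III. Preliminaries: Definitions and Assumptions

The following assumptions hold throughout. The first is a version of the robust connectivity assumed in [1].

**Assumption 1.** The benign nodes induce a connected graph with at least three nodes, and $Q$ is irreducible and aperiodic.

**Assumption 2.** Each $f_u$ is $m$-strongly convex and $L$-smooth, and $\gamma_k=\gamma/(k+k_0)\le 1/L$ for constants $\gamma,k_0>0$.

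Let $e_u(k)$ be the probability that an RW at $u$ does not arrive at $u$ in the next $k$ slots, with $e_u(0)=1$. Put
$$R_u(k)=\sum_{i=0}^k e_u(i),\qquad c_u=R_u(A)\in[1,A+1].$$
For $j\ge k$, a decomposition by the last visit shows that an RW started at $v$ visits $u$ during the slots $j-k,\dots,j$ with probability
$$\sum_{i=0}^k Q^{j-i}(v,u)\,e_u(i).\tag{2}$$

**Definition 2 (Traffic).** The *traffic* $\rho$ and the *creation rate* $b$ solve
$$\rho=\rho Q+b,\qquad b(u)=q_u\,e^{-c_u\rho(u)}.\tag{3}$$
We write $r=\rho/w$ and $\beta=b/\rho$.

The motivation is that a Poisson system of RWs with density $\rho$ misses $u$ for $A+1$ slots with probability $e^{-c_u\rho(u)}$. Equation (3) has a unique solution, because it is the first-order condition for the strictly convex and coercive function
$$r\mapsto\frac12\sum_u w(u)r(u)\,((I-Q)r)(u)+\sum_u\frac{q_u}{c_uw(u)}e^{-c_uw(u)r(u)}.$$
The solution is positive since $\rho=b(I-Q)^{-1}$. By reversibility, $Qr=(1-\beta)r$.

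**Definition 3 (Square law).** The distribution $\sigma$ and the transition matrix $K$ are
$$\sigma(u)\propto\frac{\rho(u)\,(\rho Q)(u)}{w(u)}=(1-\beta(u))\frac{\rho(u)^2}{w(u)},\qquad K(u,v)=\frac{Q(u,v)r(v)}{(Qr)(u)}.\tag{4}$$

The matrix $K$ is reversible with respect to $\sigma$. For a function $g$, let $\|g\|_K$ be the least supremum norm of a solution of the Poisson equation $\chi-K\chi=g-\sigma(g)$. If $(V_k)$ is a Markov chain with matrix $K$, and $T_o$ is its hitting time of a fixed node $o$, then one solution is
$$\chi(u)=\mathbb E_u\sum_{k<T_o}\big(g(V_k)-\sigma(g)\big).\tag{5}$$

## IV. The Surviving Chain and Convergence

We first show that the learned objective is well defined for all parameters.

**Theorem 1.** *Let $A\ge1$ and $q\in(0,1]$. There are a distribution $\mu$ on $\mathcal V$ and a rate $J>0$, both independent of the initial state, such that the following hold almost surely.*

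1. *Exactly one infinite chain starts from the initial model. We call it the spine.*
2. *By slot $t$, the spine has made $(J\mu(u)+o(1))t$ updates at $u$.*
3. *The models held by all RWs and caches converge, uniformly, to*
$$\tilde{\mathbf x}=\arg\min_{\mathbf x}\sum_u\mu(u)f_u(\mathbf x).$$

*Proof (Roadmap).* We construct a finite sequence of moves after which every model descends from one cache. Its occurrences cut the spine into i.i.d. pieces. Convergence then follows from a deterministic contraction argument. The full proof is in Appendix A. ∎

## V. The Square Law

### A. Rare Creation on a Fixed Network

**Theorem 2.** *Fix the network and $A$, and let $G=\mathbb 1_{\mathcal B}(I-Q)^{-1}$. As $q\to0$, both $\mu$ and $\sigma$ converge to the distribution proportional to $G\cdot(GQ)/w$. In particular, if $\pi$ is uniform and every $\zeta_v$ is $0$ or $1$, then*
$$\lim_{q\to0}\mu(u)=\frac{h(u)(h(u)-1)}{\sum_v h(v)(h(v)-1)}.$$

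*Proof (Roadmap).* In the limit, RWs run one at a time. Read backward, the spine is then a Markov chain, even across restarts. The full proof is in Appendix B. ∎

**Remark 1 (The limit is not the QSD).** Take the path $0-1-2-3$, with a Pac-Man at $0$ and $\zeta_0=1$. The Metropolis–Hastings RW for uniform $\pi$ crosses each incident edge with probability $1/2$. Hence $h=(6,10,12)$ and $\nu(u)\propto\sin(\pi u/7)$, so
$$\lim_{q\to0}\mu=\tfrac1{42}(5,15,22)\approx(0.119,0.357,0.524),\qquad \nu\approx(0.198,0.357,0.445).$$
For $f_u(x)=\frac12(x-\mathbb 1_{\{u=1\}})^2$, all models converge to $\mu(1)$, which differs from $\nu(1)$ for small $q$. Thus [1, Theorem 3] does not hold as stated. The step that fails is the identification, in [1, Appendix C], of the law of a chain with that of one RW conditioned on survival.

### B. Many Interacting Random Walks

We now consider a sequence of networks with $N\to\infty$. The threshold $A$ is fixed, and all other quantities may depend on $N$.

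**Definition 4 (Regularity).** Let $T>A$ be an integer, let $0<\delta\le(\log N)^{-2}$, and put $\Lambda(u)=\rho(u)R_u(T)$. The network is *$(T,\delta)$-regular* if

- **(C1)** $Q^T(v,u)\le\delta^3\rho(u)$ for all $u,v$;
- **(C2)** $\rho\le 1/\delta\le\Lambda$;
- **(C3)** $q\sum_{k<T}\Lambda Q^k\le\delta^2\rho$;
- **(C4)** $q\sum_{k\ge0}\mathbf 1\,|Q^{k+1}-Q^k|\le\delta\rho$.

These conditions are deterministic. Condition (C1) says that no single RW accounts for much of the traffic at a node $T$ slots later. Condition (C2) says that a node sees many distinct RWs in $T$ slots. Condition (C3) makes two restarts within $T$ steps rare, and (C4) excludes near-periodicity. The traffic need not be large, and the probability of being late may tend to zero.

Let $\tau\ge T$ satisfy $\|g\|_K\le\tau$ for all $g:\mathcal V\to[0,1]$. By (5), it suffices that $\tau\ge\max\{T,\max_u\mathbb E_uT_o\}$ for some $o$. Define
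$$\varepsilon=\beta+b,\qquad \kappa=1+\tau\sigma(\varepsilon)+\|\varepsilon\|_K\le 1+2\tau\max_u\varepsilon(u).$$

**Theorem 3 (Square law).** *Suppose that the networks are $(T,\delta)$-regular, and that $H$, $\tau$, $1/\delta$, and $1/\min w$ are at most $N^{O(1)}$. Then, for all large $N$,*
$$\|\mu-\sigma\|_{\rm TV}\le C\sqrt{\delta\kappa},$$
*where $C$ depends only on $A$.*

*Proof (Roadmap).* Which chain survives depends on the infinite future, so we control all long chains at once. A comparison argument shows that the predicted traffic rarely falls much below $\rho$. It follows that a visit to $u$ produces at most about $\beta(u)$ new RWs on average. The expected number of chains along a path is therefore controlled by its probability under $K$. With high probability, no long chain has averages far from those of $\sigma$. The full proof is in Appendix C. ∎

## VI. Examples

We apply Theorem 3 to the scaling $q=N^{-\alpha}$, which is proposed in [1, Corollary 1] to control the number of RWs. Both examples have uniform $\pi$ and one Pac-Man with $\zeta=1$. The proofs are in Appendix D.

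**Corollary 1 (Ring).** *Consider the lazy simple RW on the ring $\mathbb Z_N$, with the Pac-Man at $0$. The function $x\mapsto N\mu(\lfloor Nx\rfloor)$ has the following limits in $L^1[0,1]$.*

1. *If $q=N^{-\alpha}$ with $2<\alpha<3$, the limit is $30x^2(1-x)^2$.*
2. *If $q=\lambda/N^2$ with $\lambda>0$ fixed, the limit is the density proportional to*
$$\log^2\frac{\cos(\vartheta(2x-1))}{\cos\vartheta}.$$
*Here $\vartheta\in(0,\pi/2)$ solves $\vartheta=\sqrt{c\lambda/2}\,\cos\vartheta$, and $c$ is the expected number of distinct sites visited by an $A$-step lazy RW on $\mathbb Z$.*

The second density tends to the first as $\lambda\to0$, and to the uniform density as $\lambda\to\infty$. Neither equals the QSD profile $\frac\pi2\sin\pi x$. In case 1, the fifth of the nodes nearest to the Pac-Man receives $1.7\%$ of the weight, whereas the QSD gives it $4.9\%$.

**Corollary 2 (Two communities).** *Join two cliques of size $N/2$ by a perfect matching, use the simple RW, and let $q=N^{-\alpha}$. The total $\mu$-weight of the clique containing the Pac-Man tends to*
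$$\begin{cases}1/2,&0<\alpha<1,\\ 4/13,&1<\alpha<2.\end{cases}$$

The QSD gives this clique the limiting weight $(3-\sqrt5)/2\approx0.382$ for every $\alpha$. It therefore overstates the bias on one side of the transition and understates it on the other.

## VII. Conclusion

CIL minimizes an objective whose weights are the visit frequencies of a single surviving chain. For small creation probabilities, these weights follow the square law (4). The creation probability thus affects what is learned as well as the cost of learning: lowering it can turn a vanishing bias into one of constant size.

Theorem 1 covers all parameters, but Theorems 2 and 3 do not identify $\mu$ when $q$ is of order one, as in most experiments of [1], or when $A$ grows with $N$. These regimes remain open, as does the corresponding question for the hybrid rule of [3].

## Appendix A: Proof of Theorem 1

Let $\eta_t(u)$ be the number of RWs at $u$ at the end of slot $t$. The *clock* of a benign node is the time since its last arrival or creation, truncated at $A$. Together, $\eta_t$ and the clocks form a Markov chain on a countable state space.

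### A. Producing a Common Ancestor

Let $u_*$ be a leaf of a spanning tree of $\mathcal B$. Then $\mathcal B\setminus\{u_*\}$ is connected and has at least two nodes. For each $v\in\mathcal B$, fix a benign neighbor $v'\ne v$. From any state, the following finite sequence of moves has positive probability. We let all coins succeed during it.

1. Move all RWs into $\mathcal B$.
2. Let all RWs, including new ones, arrive only at nodes of $\mathcal B\setminus\{u_*\}$, until $u_*$ has created $2|\mathcal B|$ RWs. Mark these RWs. They are copies of one cached model.
3. Bring the marked RWs simultaneously to the positions $v,v'$, one pair for each $v\in\mathcal B$. This is possible because some power of $Q$ is positive. From then on, let each pair swap places in every slot. Creation now stops.
4. Lead every unmarked RW to termination, and wait one more slot.

The final state $\mathsf o$ does not depend on the starting state: the marked RWs are in their fixed positions and all clocks are zero. Every RW and every cache then descends from the model copied in stage 2.

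The function $\sum_u\eta_t(u)h(u)$ has one-step drift at most $NH-\sum_u\eta_t(u)$. This is at most $-1$ outside a finite set of states. Since $\mathsf o$ is accessible from every state, Foster's criterion shows that it is reached almost surely and has finite mean return time.

### B. Regeneration

Fix one such sequence of moves starting from $\mathsf o$, and let $n_0$ be its length. Its first stage is empty. Start a *trial* at the first visit to $\mathsf o$. Start each later trial at the first visit to $\mathsf o$ at least $n_0$ slots after the start of the previous one. A trial *succeeds* if it begins with the fixed sequence.

The trials are i.i.d. with finite mean length. Hence, if $S_1<S_2<\cdots$ are the starting times of the successful trials, the evolutions over the intervals $(S_i,S_{i+1}]$ are also i.i.d. with finite mean length.

Let $y_i$ be the model cached at $u_*$ at time $S_i$. From time $S_i+n_0$ on, every model descends from $y_i$. The histories of the $y_i$ are therefore nested, and every infinite chain from the initial model contains all of them. This proves part 1.

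The numbers of updates at the various nodes between $y_i$ and $y_{i+1}$ are determined by the $i$-th interval. Their sum lies in $[1,S_{i+1}-S_i]$. The strong law of large numbers gives part 2, where $\mu$ is the normalized mean of this count vector. It also gives $S_{i+1}-S_{i-1}=o(i)$. So every model present at time $t$ is obtained by $o(t)$ updates from a spine model with $(J+o(1))t$ updates.

### C. Convergence

We use a pathwise argument in the style of [8]. Let $v_k$ and $\mathbf x_k$ be the nodes and models along the spine. Part 2 and the optimality of $\tilde{\mathbf x}$ give
$$\Gamma_k:=\sum_{i\le k}\nabla f_{v_i}(\tilde{\mathbf x})=o(k).$$
The map $\Phi_k(\mathbf x)=\mathbf x-\gamma_k\nabla f_{v_k}(\mathbf x)$ is $(1-m\gamma_k)$-Lipschitz. The points $\mathbf z_k=\tilde{\mathbf x}-\gamma_k\Gamma_k$ tend to $\tilde{\mathbf x}$, and
$$\|\Phi_k(\mathbf z_{k-1})-\mathbf z_k\|\le\big(|\gamma_k-\gamma_{k-1}|+L\gamma_k\gamma_{k-1}\big)\|\Gamma_{k-1}\|=o(\gamma_k).$$
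Thus $\|\mathbf x_k-\mathbf z_k\|\le(1-m\gamma_k)\|\mathbf x_{k-1}-\mathbf z_{k-1}\|+o(\gamma_k)$. Since $\sum_k\gamma_k=\infty$, we obtain $\mathbf x_k\to\tilde{\mathbf x}$.

An update with index at least $k$ increases the distance to $\tilde{\mathbf x}$ by at most $\gamma_k\max_u\|\nabla f_u(\tilde{\mathbf x})\|$. A further $o(k)$ updates therefore add $o(1)$, which proves part 3. ∎

## Appendix B: Proof of Theorem 2

Equation (3) gives $\rho\le qG$, and hence $\rho/q\to G$. This proves the claim for $\sigma$. If $\pi$ is uniform and all $\zeta_v\in\{0,1\}$, then $Q$ is symmetric and $\mathcal V=\mathcal B$, so $G=h$ and $GQ=h-1$. It remains to find the limit of $\mu$.

### A. Reduction to One RW at a Time

Call the system *idle* if it has no RWs and all clocks equal $A$. An *episode* runs from a creation in the idle state to the next return to that state. The episodes are i.i.d.

An RW with lifetime $\ell$ prevents idleness for at most $\ell+A$ slots. So an episode is no longer than the busy period of a single-server queue in which every successful coin brings $\ell+A$ units of work. The load is at most $qN(H+A)$, and the work has exponential tails by (1). Episode lengths therefore have bounded second moments as $q\to0$. Moreover, an episode converges in total variation to a single RW created at a uniform benign node.

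Fix a trajectory that starts in $\mathcal B$, arrives at every benign node, and is then terminated. A *sweep* is an episode consisting of this trajectory alone. Its probability is bounded below as $q\to0$. After a sweep, all caches descend from its first update. By the strong law, $\mu$ is the normalized mean of the spine's count vector between the first updates of consecutive sweeps.

This vector converges in law and has a bounded second moment, so its mean converges. Thus $\mu$ converges to the spine frequencies of the *sequential system*, in which i.i.d. RWs start at uniform benign nodes and run one after another.

### B. The Sequential System Read Backward

Index the RWs of the sequential system by $\mathbb Z$. The pieces between sweeps are i.i.d., so we may compute the frequencies by tracing the history of a cached model backward.

Consider the most recent RW that arrived at $v$, stopped at its last arrival there. The probability that its path is $(x_0,\dots,x_n)$, with $x_n=v$ and $n\ge1$, is proportional to $\mathbb 1_{\mathcal B}(x_0)\prod_iQ(x_{i-1},x_i)$ times the probability of never returning to $v$. The last factor does not depend on the path. The path therefore has law
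$$\Pi_v(x_0,\dots,x_n)=\frac{\mathbb 1_{\mathcal B}(x_0)\prod_{i=1}^nQ(x_{i-1},x_i)}{(GQ)(v)}.$$
Under $\Pi_v$, we have $x_{n-1}=x$ with probability
$$K_0(v,x)=\frac{G(x)Q(x,v)}{(GQ)(v)}.$$

Condition on $x_{n-1}=x$. If $n\ge2$, the path $(x_0,\dots,x_{n-1})$ has law $\Pi_x$. If $n=1$, the preceding update is the one that was cached at $x$ when this RW was created. That update is determined by earlier RWs, which are independent of those examined so far, so its path again has law $\Pi_x$.

Since the two cases agree, the backward sequence of nodes is a Markov chain with the irreducible matrix $K_0$. Because $Q(x,v)/w(v)$ is symmetric, $K_0$ is reversible with respect to $G\cdot(GQ)/w$. The ergodic theorem completes the proof. ∎

## Appendix C: Proof of Theorem 3

**Roadmap.** Lemma 2 bounds the traffic from below. Lemma 3 turns this into an upper bound on the expected number of chains along a given path. Lemma 4 sums over paths, and the last subsection passes to the spine. Throughout, $N$ is large and the constants $C,C_1,C_2,\dots$ depend only on $A$.

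### A. Construction and Basic Estimates

Attach to every slot–node pair $(i,v)$ an independent coin with success probability $q_v$, and an independent trajectory starting from $v$. The trajectory is used if the coin succeeds and $v$ is late in slot $i$. Give every arrival an independent uniform *mark* in $[0,1]$, and let each node cache the arrival with the smallest mark. Let $\mathcal F_t$ be the history up to the end of slot $t$, excluding the marks of slot $t$. Marks do not affect positions or creations.

An event indexed by $t$ is *likely* if the upper limit, as $t\to\infty$, of its failure probability is at most $N^{O(1)}e^{-1/(2\delta)}$. This bound is smaller than every power of $1/N$. All such bounds below are uniform, so we may intersect polynomially many likely events.

Conditions (C1)–(C3), together with $Q\mathbf 1\le\mathbf 1$ and $\rho Q\le\rho$, imply
$$Q^k(v,u)\le\delta^3\rho(u)\quad(k\ge T),\qquad q\sum_{k=j}^{j+T-1}\mathbf 1Q^k\le\delta^3\rho\quad(j\ge0).\tag{6}$$

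**Lemma 1.** *Let $Y_i\in[0,a]$ be a finite adapted sequence. Let $S$ be its sum, and let $\bar S$ be the sum of its one-step conditional means. For $x>0$,*
$$\Pr\big(|S-\bar S|>\delta\bar S+x\big)\le2e^{-\delta x/a}.$$

*Proof.* For $y\in[0,1]$, we have $e^{\pm\delta y}\le1+(\pm\delta+\delta^2)y$. Hence $\exp\{(\pm\delta(S-\bar S)-\delta^2\bar S)/a\}$ has mean at most one. Apply Markov's inequality. ∎

### B. A Lower Bound on the Traffic

**Lemma 2.** *For a suitable $C_2$, the event*
$$\mathcal E_t=\{\eta_tQ^k\ge(1-C_2\delta)\rho\ \text{ for all }T\le k\le2T\}$$
*is likely. It is also likely that every node of $\mathcal V$ has an arrival during the slots $t,\dots,t+T$.*

*Proof.* Let $I_i(v)$ be $q_v$ if $v$ is late in slot $i$, and zero otherwise. Divide time into blocks of $2T$ slots. For a slot $i$ in block $j$, let $i^-$ be the last slot of block $j-2$, or $0$ for the first two blocks. Apart from the first block, $2T<i-i^-\le4T$. Define
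$$\hat b_i=\mathbb E[I_i\mid\mathcal F_{i^-}],\qquad \psi_t=\sum_{i=1}^t\hat b_iQ^{t-i}=\psi_{t-1}Q+\hat b_t.$$

*Step 1: concentration.* We claim that it is likely that
$$|\eta_sQ^{t-s}-\psi_t|\le C\delta(\psi_t+\rho)\quad\text{whenever }T\le t-s\le4T.\tag{7}$$
Fix $u$ and $s$. The initial RWs are gone by slot $s$ with probability tending to one. In that case, $(\eta_sQ^{t-s})(u)$ is a sum over the pairs $(i,v)$ with $i\le s$. The term for $(i,v)$ is $Q^{t-s}(X,u)$, where $X$ is the position in slot $s$ of the RW created at $(i,v)$. The term is zero if no such RW is alive.

Reveal the initial trajectories first. Then reveal the pairs in order of time, each with its coin and whole trajectory. The value $I_i(v)$ is known before $(i,v)$ is revealed. The term for $(i,v)$ thus has conditional mean $I_i(v)Q^{t-i}(v,u)$, and it is at most $\delta^3\rho(u)$ by (6). Lemma 1 with $x=\delta\rho(u)$ compares the sum with $\sum_{i\le s}(I_iQ^{t-i})(u)$. Extending this last sum to $i\le t$ adds at most $4\delta^3\rho(u)$.

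By (6), each block contributes at most $2\delta^3\rho(u)$ to $\sum_{i\le t}(I_iQ^{t-i})(u)$. Apply Lemma 1 separately to the even and the odd blocks, with the same $x$. The conditional means add up to $\psi_t(u)$, which proves (7).

*Step 2: the probability of being late.* Let $u\in\mathcal B$ and $s=t^-$. Node $u$ is late in slot $t$ if it is avoided during the slots $t-A,\dots,t$ by both of the following:

- the RWs alive in slot $s$;
- the trajectories attached to successful coins in the slots $s+1,\dots,t-1$, whether used or not.

Given $\mathcal F_s$, these two events are independent. By (6) and (C2), the second fails with probability at most $4(A+1)\delta^2\le\delta$. Each RW alive in slot $s$ violates the first independently, with a probability $p\le(A+1)\delta^2$ given by (2). For such $p$, we have $1-p\ge e^{-(1+\delta)p}$. Therefore
$$\hat b_t(u)\ge(1-\delta)\,q_u\exp\Big(-(1+\delta)\sum_{i=0}^Ae_u(i)\,(\eta_sQ^{t-i-s})(u)\Big).\tag{8}$$
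This inequality is trivial for $u\notin\mathcal B$.

*Step 3: comparison.* Since $0\le\hat b_i\le q$, condition (C4) and (6) give $|\psi_t-\psi_{t-1}|\le q+\delta\rho\le2\delta\rho$. Suppose that (7) holds at the times $t-A,\dots,t$. If $C_1\ge 1$ is large enough and $\psi_t(u)\le(1-C_1\delta)\rho(u)$, then each value $(\eta_sQ^{t-i-s})(u)$ in (8) is at most $\rho(u)/(1+\delta)$. It follows that $\hat b_t(u)\ge(1-\delta)b(u)$.

Put $D_t=((1-C_1\delta)\rho-\psi_t)_+$. At every node where $D_t>0$, equation (3) now gives
$$D_t=\big((1-C_1\delta)\rho-\psi_{t-1}\big)Q+(1-C_1\delta)b-\hat b_t\le D_{t-1}Q.$$
At the other nodes, $D_t\le D_{t-1}Q$ is trivial. It is likely that this inequality holds throughout the last $N\lceil2H\rceil$ slots. Since $D\le\rho$ always, (1) then gives $D_t\le2^{-N}\sum_u\rho(u)\le\delta\rho$. Here we used $\max\rho/\min\rho\le T+1$, which follows from (C2). Thus $\psi_t\ge(1-(C_1+1)\delta)\rho$ is likely. By (7), so is $\mathcal E_t$.

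Finally, condition on $\mathcal F_{t-T}$ and suppose that $\mathcal E_{t-T}$ holds. By (2), the probability that $u$ has no arrival during $t,\dots,t+T$ is at most $e^{-(1-C_2\delta)\Lambda(u)}\le e^{-1/(2\delta)}$. ∎

### C. Chains Along a Prescribed Path

Consider a chain $z_0,\dots,z_M$, where $z_k$ occurs at node $v_k$ in slot $t_k$. Step $k$ leads from $z_k$ to $z_{k+1}$. A restart at step $k$ is *isolated* if $k\ge T$ and the steps $k-T,\dots,k-1$ are direct. The chain is *admissible* if all its delays are at most $T$, and $\mathcal E_{t_k-T}$ holds for each isolated restart $k$. Define
$$\rho'=(1-(C_2+1)\delta)\rho,\qquad \beta'(u)=\frac{q_ue^{-c_u\rho'(u)}}{\rho'(u)},\qquad \beta''(u)=q_uR_u(T).$$

**Lemma 3.** *Condition on $\mathcal F_{t_0}$ and fix $z_0$. Prescribe the nodes $v_1,\dots,v_M$ and the steps that are restarts. The expected number of admissible chains with these data is at most $\prod_{k<M}a_kQ(v_k,v_{k+1})$, where*
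$$a_k=\begin{cases}1&\text{for a direct step,}\\ \beta'(v_k)&\text{for an isolated restart,}\\ \beta''(v_k)&\text{for any other restart.}\end{cases}$$

*Proof.* Also prescribe a delay $\ell\in(A,T]$ for each restart. This fixes all the times $t_k$, and at most one chain fits the data. The event that it exists and is admissible up to $z_k$ belongs to $\mathcal F_{t_k}$. We bound its probability by successive conditioning. Each isolated restart is treated together with the $T$ direct steps before it. These groups of steps are disjoint.

A direct step outside these groups has conditional probability $Q(v_k,v_{k+1})$.

A restart at $u=v_k$ with delay $\ell$ requires that the RW carrying $z_k$ does not return to $u$ for $\ell$ slots, that the coin at $(t_k+\ell,u)$ succeeds, and that the attached trajectory moves to $v_{k+1}$. These events have joint probability $e_u(\ell)q_uQ(u,v_{k+1})$. Summing over $\ell$ gives the factor $\beta''(u)$.

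For an isolated restart, condition instead on $\mathcal F_s$, where $s=t_k-T$ and $\mathcal E_s$ holds. The $T$ direct steps contribute their $Q$-factors, and the three requirements above contribute as before. In addition, $z_k$ must enter the cache and stay there. Let $y$ be its mark.

Any other RW alive in slot $s$ prevents this if its last visit to $u$ during $t_k,\dots,t_k+\ell$ occurs after $t_k$, or occurs at $t_k$ with a mark below $y$. By $\mathcal E_s$ and (6), the expected number of these other RWs at $u$ is at least $\rho'(u)$ in each of these slots. By (2), their probabilities of preventing the restart sum to at least
$$\rho'(u)\big(R_u(\ell-1)+y\,e_u(\ell)\big).$$
They move independently of each other and of the events already counted. Since $\prod_j(1-p_j)\le e^{-\sum_jp_j}$, the factor $q_ue_u(\ell)$ improves to
$$q_ue_u(\ell)\int_0^1e^{-\rho'(u)(R_u(\ell-1)+ye_u(\ell))}\,dy=\frac{q_u}{\rho'(u)}\Big(e^{-\rho'(u)R_u(\ell-1)}-e^{-\rho'(u)R_u(\ell)}\Big).$$
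The sum over $\ell>A$ telescopes and is at most $\beta'(u)$. ∎

### D. Summing over Paths

Put $\Delta=\sqrt{\delta\kappa}$ and $\theta=\Delta/\tau$. We may assume that $\Delta$ is below a small constant, since otherwise Theorem 3 is trivial. Fix $g:\mathcal V\to[0,1]$ and write $\bar g=g-\sigma(g)$.

**Lemma 4.** *Summing over the admissible chains of $M$ steps from $z_0$, we have*
$$\mathbb E\Big[\sum_{\rm chains}e^{\theta\sum_{k<M}\bar g(v_k)}\,\Big|\,\mathcal F_{t_0}\Big]\le6\,\frac{\max r}{\min r}\,e^{C_4M\Delta^2/\tau}.$$

*Proof.* *Step 1: direct steps and isolated restarts.* Since $\delta\rho\le1$, we have $(1+\delta)\beta'\le\beta+C_3\delta\beta(1+\rho)=\beta+C_3\delta\varepsilon$. Hence
$$(1-\beta)\big(1+(1+\delta)\beta'\big)\le1+C_3\delta\varepsilon.\tag{9}$$
Choose solutions $\chi_g$ and $\chi_\varepsilon$ of the Poisson equations for $g$ and $\varepsilon$, with $|\chi_g|\le\tau$ and $|\chi_\varepsilon|\le\kappa$. Let
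$$\phi=1+\theta\chi_g+2C_3\delta\chi_\varepsilon.$$
Then $|\phi-1|\le2\Delta\le1/2$ and $K\phi=\phi-\theta\bar g-2C_3\delta(\varepsilon-\sigma(\varepsilon))$. Since $K\phi\le2$ and $\delta\sigma(\varepsilon)\le\Delta^2/\tau$,
$$(1+C_3\delta\varepsilon)K\phi\le\phi-\theta\bar g+2C_3\Delta^2/\tau.$$
Multiply by $e^{\theta\bar g}\le1+\theta\bar g+\theta^2$. The terms of first order in $\theta$ combine to $\theta\bar g(\phi-1)\le2\Delta^2/\tau$. Therefore
$$e^{\theta\bar g}(1+C_3\delta\varepsilon)K\phi\le\omega\phi,\qquad\omega:=1+C_4\Delta^2/\tau.$$
Define $\tilde Q(u,v)=\omega^{-1}e^{\theta\bar g(u)}Q(u,v)$ and $U_0=r\phi$. Since $QU_0=(1-\beta)\,r\,K\phi$, inequality (9) yields
$$\big(1+(1+\delta)\beta'\big)\,\tilde QU_0\le U_0.\tag{10}$$

*Step 2: the other restarts.* For $1\le a\le T$, define
$$U_a=U_0+2\sum_{j<a}\tilde Q^j(\beta''U_0).$$
As $\theta T\le1$, we have $\tilde Q^j\le3Q^j$ for $j\le T$. Reversibility and (C3) give
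$$\sum_{j<T}Q^j(\beta''r)=\frac1w\sum_{j<T}(\beta''\rho)Q^j\le\delta^2r.$$
Thus $U_T\le(1+18\delta^2)U_0\le(1+\delta)U_0$. Combining this with (10), we get
$$\tilde QU_0+\beta'\,\tilde QU_T\le U_0,\qquad \tilde QU_{a-1}+\beta''\,\tilde QU_T\le U_a\quad(1\le a\le T).\tag{11}$$

Attach a counter $a$ to the chain. It starts at $T$, is reset to $T$ by each restart, and decreases by one at each direct step until it reaches $0$. A restart is isolated exactly when it is made with $a=0$. By (11), the function $U_a(v)$ dominates the weighted sum of its values after one step, with the weights of Lemma 3 multiplied by $\omega^{-1}e^{\theta\bar g}$. Iterating $M$ times bounds the expectation in the lemma by $\omega^MU_T(v_0)/\min U_0$, which gives the claim. ∎

### E. Proof of Theorem 3

Take $M=\lceil\tau/\delta^2\rceil$. Call slot $t$ *bad* if either of the following occurs:

- some chain of $M$ steps starting in slot $t$ has $\sum_{k<M}\bar g(v_k)>(C_4+1)\Delta M$;
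- some benign node has no arrival during $t,\dots,t+T$.

Apply Lemma 2 to the $(M+1)(T+1)$ slots starting at $t$. It is then likely that the second case does not occur and that every chain of $M$ steps starting in slot $t$ is admissible.

The expected number of updates in slot $t$ is at most $NH+o(1)$ as $t\to\infty$. Also, $\max r/\min r\le(T+1)/\min w$. By Lemma 4 and Markov's inequality, an admissible chain gives the first case with probability at most
$$N^{O(1)}e^{-M\Delta^2/\tau}\le N^{O(1)}e^{-1/\delta}.$$
Hence $\limsup_t\Pr(t\text{ is bad})\le p_N$, where $p_N$ is smaller than every power of $1/N$. Let $B$ be the lower asymptotic density of the bad slots. Fatou's lemma gives $\mathbb EB\le p_N$.

The spine must leave a cache before that cache is overwritten. If $t$ is not bad, the spine therefore makes an update during $t,\dots,t+T$. This gives $1-(T+1)J\le B$.

The spine makes at most one update per slot, and $|\bar g|\le1$. Averaging $\bar g$ over all windows of $M$ consecutive spine updates thus gives
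$$J\mu(\bar g)\le J(C_4+1)\Delta+B.$$

Since $J$ and $\mu$ are deterministic, we may take expectations in both inequalities. The first gives $J\ge1/(2(T+1))$. The second then gives
$$\mu(g)-\sigma(g)\le(C_4+1)\Delta+2(T+1)p_N\le(C_4+2)\Delta,$$
because $\Delta\ge\sqrt\delta\ge N^{-O(1)}$. Taking $g=\mathbb 1_{\{\mu>\sigma\}}$ completes the proof. ∎

## Appendix D: Proofs of the Corollaries

In this appendix, constants may also depend on $\alpha$ or $\lambda$. In both examples, $Q$ is symmetric, $w=1/N$, and $H=O(N^2)$.

### A. Proof of Corollary 1

Let $d(u)=\min\{u,N-u\}$. Here $h(u)=2u(N-u)$, so $\rho\le qh=O(1)$. It follows that $b=\Theta(q)$ and $\rho=\Theta(qNd)$.

*Regularity.* The reflection principle and gambler's ruin give the following standard estimates for $k\ge1$:
$$Q^k(v,u)\le\frac{Cd(u)}k,\qquad \mathbf 1Q^k\le\frac{Cd}{\sqrt k},\qquad \mathbf 1|Q^{k+1}-Q^k|\le\frac Ck,$$
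$$\frac1{4d(u)}\le e_u(k)\le\frac C{d(u)}+\frac C{\sqrt k}.$$
Take $\delta=(qN^3)^{-1/14}$ and $T=\lceil C'/(qN\delta^3)\rceil$, with $C'$ large. Then $A<T\le N^2$, and (C1) holds.

The bounds on $e_u$ give $\Lambda=\Omega(qNT)=\Omega(\delta^{-3})$, which proves (C2). They also give $\Lambda\le C(qNT+\sqrt T\rho)$. So the left side of (C3) is $O(qT^{3/2})\rho=O(\delta^{5/2})\rho$. By the third estimate and (1), the left side of (C4) is $O(q\log N)$, which is $o(\delta\rho)$.

*The constants $\tau$ and $\kappa$.* The matrix $K$ describes a birth–death chain with conductances $\rho(i)\rho(i+1)/4$ and node weights at most $\rho(i)^2$. Let $o=\lfloor N/2\rfloor$. For $u<o$ and $g\ge0$,
$$\mathbb E_u\sum_{k<T_o}g(V_k)\le\sum_{j<o}\rho(j)^2g(j)\sum_{i=j}^{o-1}\frac4{\rho(i)\rho(i+1)}\le C\sum_jd(j)g(j).$$
The same bound holds for $u>o$. Taking $g=1$ shows that we may choose $\tau=O(N^2)$. Since $\varepsilon\le C/(Nd)$, the bound for $g=\varepsilon$ is $O(1)$, and $\sigma(\varepsilon)=O(N^{-2})$. By (5), $\kappa=O(1)$. Theorem 3 now gives $\|\mu-\sigma\|_{\rm TV}\to0$.

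*The profiles.* Since $\beta=O(1/N)$, it suffices to find the limit of the normalized function $\rho^2$. In case 1, $\rho\to0$ uniformly. Hence $\rho=(1+o(1))qh$, which gives the density $30x^2(1-x)^2$.

In case 2, equation (3) reads
$$\rho(u+1)-2\rho(u)+\rho(u-1)=-4\lambda N^{-2}e^{-c_u\rho(u)},\qquad\rho(0)=\rho(N)=0,$$
with $c_u=c$ whenever $d(u)>A$. The linear interpolations of $u/N\mapsto\rho(u)$ are uniformly Lipschitz. Every limit point solves $y''=-4\lambda e^{-cy}$ with $y(0)=y(1)=0$. The solution is unique by the maximum principle, and substitution shows that it is
$$y(x)=\frac2c\log\frac{\cos(\vartheta(2x-1))}{\cos\vartheta}.\qquad∎$$

### B. Proof of Corollary 2

Let $n=N/2$. All nonzero entries of $Q$ equal $1/n$. Hence $e_u(k)\ge1-k/n$ and $c_u=A+1-O(1/n)$.

*The traffic.* By symmetry, $\rho$ takes a value $\rho_1$ on the benign nodes of the Pac-Man's clique, a value $\rho_2$ on their partners, and a value $\rho_3$ at the Pac-Man's partner. Equation (3) becomes
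$$2\rho_1-\rho_2=nb_1,\qquad 2\rho_2-\rho_1-\rho_3=nb_2,\qquad \rho_3=(1-1/n)\rho_2+b_3.\tag{12}$$
Solving the same system with $b\equiv1$ gives $h\sim(2n,3n,3n)$.

If $1<\alpha<2$, then $\rho\le qh\to0$, so $\rho\sim qh$. The $\sigma$-weight of the first clique tends to $2^2/(2^2+3^2)=4/13$.

If $0<\alpha<1$, put $\bar\rho=\log n+h/n$. Then $\bar\rho(I-Q)\ge1/n\ge qe^{-c_u\bar\rho}$. The function $D=(\rho-\bar\rho)_+$ therefore satisfies $D\le DQ$, and so it vanishes. Thus $\rho=O(\log n)$, and (12) gives $nb_1,nb_2=O(\log n)$. This forces $\rho_1,\rho_2=\Omega(\log n)$.

Since $\rho_3\ge\rho_2-o(1)$, we have $b_3\le2b_2$ and hence $\rho_3=\rho_2+o(1)$. It follows that
$$\rho_2-\rho_1+o(1)=nb_2=nb_1\,e^{-(A+1)(\rho_2-\rho_1)+o(1)}.$$
So $|\rho_2-\rho_1|=O(\log\log n)$ and $\rho_2/\rho_1\to1$. The $\sigma$-weight of the first clique tends to $1/2$.

*Regularity.* Put $\rho_0=\min\{1,nq\}$. In both cases,
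$$\rho=\Omega(\rho_0),\qquad\rho=O(\log n),\qquad\max\rho\le2\min\rho,\qquad\varepsilon=O(n^{-1}\log n).$$
Take $\delta=n^{-\min\{\alpha,2-\alpha\}/5}$ and $T=\lceil C'/(\delta\rho_0)\rceil$, with $C'$ large. Then $T=o(n)$ and $\Lambda=\Theta(T\rho)$, which gives (C2). Condition (C1) follows from $Q^T\le1/n$. Condition (C3) follows from $qT^2=O(\delta^3)$.

For (C4), note that $P$ has the simple eigenvalues $1$ and $1-2/n$, and that its other eigenvalues are $0$ and $-2/n$. By interlacing, $Q$ has two eigenvalues in $[0,1)$, and the rest lie in $[-2/n,0]$. The latter contribute $O(n^{-1/2})$ to $\sum_{k\ge1}\mathbf 1|Q^{k+1}-Q^k|$. An eigenvalue $x\in[0,1)$ with unit eigenvector $\xi$ contributes at most
$$x|\xi(u)|\,\|\xi\|_1=|(Q\xi)(u)|\,\|\xi\|_1\le\|\xi\|_1^2/n\le2$$
at node $u$. The term $k=0$ is at most $2$. So the left side of (C4) is $O(q)=o(\delta\rho)$.

*The constants $\tau$ and $\kappa$.* Every nonzero entry of $K$ is $\Theta(1/n)$. From any node, the chain enters the clique of a fixed node $o$ in $O(n)$ expected steps. It then hits $o$ or leaves that clique in $O(n)$ expected steps, and it hits $o$ first with probability bounded below. Thus we may take $\tau=O(n)$, and $\kappa=O(\log n)$. Theorem 3 gives $\|\mu-\sigma\|_{\rm TV}=O(\sqrt{\delta\log n})\to0$. ∎
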